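\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\dn}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\up}[2]{\lceil #1\rceil_{#2}}

\title{The Price of Stationarity in Learning to Optimize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information-directed sampling (IDS) is stationary: it acts on the posterior distribution and uses neither the horizon nor the current time. We determine what this costs relative to the Bayes-optimal policy. In every problem with finitely many actions, one stationary policy has regret within a factor $O(\log\log T)$ of the optimum, for all priors and all horizons $T$ at once. No smaller order is possible. For IDS with the best choice of information measure, the corresponding factor is $\Theta(\sqrt{\log T/\log\log T})$.

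We also show that, when entropy is replaced by one suitable concave function of the posterior, the regret of IDS in each period $t$ is at most a constant times the average regret of the Bayes-optimal policy for horizon $t$. This version of IDS inherits every polynomial regret bound of every algorithm. All constants are absolute. They do not depend on the number of actions, the dimension, the entropy of the prior, or the information structure.
\end{abstract}

\section{Introduction}

A decision-maker who has a prior and a known horizon can, in principle, balance exploration and exploitation optimally by dynamic programming. The resulting policy depends on the number of periods that remain. The best-known Bayesian heuristics have a simpler form. Thompson sampling and the information-directed sampling (IDS) of Russo and Van Roy \cite{RVR} are \emph{stationary}: the distribution of the next action is a fixed function of the posterior. IDS is more special still. It minimizes a single-period ratio of squared regret to information gain, and it randomizes over at most two actions.

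Russo and Van Roy offer IDS as a design principle that stands in for the multi-period problem. They argue informally that stationarity is a reasonable restriction when the horizon is long, and they show that deterministic stationary policies can fail badly. They close by asking whether the information ratio is the right measure of a problem's complexity. These remarks raise a basic question. Is there always a stationary policy, and better yet a version of IDS, that is nearly as good as the Bayes-optimal policy for every prior and every horizon? Bounds of order $\sqrt T$ cannot answer it, because the optimal regret for a given prior can be far smaller.

In this paper we answer the question with matching upper and lower bounds. The table shows the best ratio to Bayes-optimal regret that each class of policies can guarantee over all problems, all priors and all horizons up to $T$. None of the policies is told the horizon.

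\begin{center}
\begin{tabular}{lll}
\hline
Class of policies & Best ratio & \\
\hline
May remember the prior and the time & at most $4$ & standard doubling\\
Stationary & $\Theta(\log\log T)$ & Theorem \ref{thm:stat}\\
IDS, with any information measure & $\Theta\big(\sqrt{\log T/\log\log T}\big)$ & Theorem \ref{thm:ids}\\
\hline
\end{tabular}
\end{center}

So stationarity has an unbounded price, but a very small one, and that price does not grow with the size of the problem. The stationary policy that attains it runs IDS with a randomly drawn information measure. Both lower bounds persist if an additive error of $T^{0.99}$ is allowed.

A third result, Theorem \ref{thm:period}, has no logarithmic loss. It keeps the algorithm of \cite{RVR} and changes only the entropy, which it replaces by another fixed concave function. The expected regret in period $t$ is then $O(V_t/t)$, where $V_t$ is the Bayes-optimal regret for horizon $t$. Whenever some algorithm has regret at most $Bt^\alpha$ for each horizon $t$, this version of IDS has regret $O(Bt^\alpha/\alpha)$.

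Our information measures are built from discounted value functions, which are hard to compute in general. The theorems describe what policies of a given form can achieve, and they do not make the Bayes-optimal policy easy to approximate. The constructions do accept approximate value functions, as Section \ref{sec:comp} explains.

\section{Literature review}

The analysis in \cite{RVR} bounds regret by $\sqrt{\lambda HT}$, where $\lambda$ bounds the information ratio and $H$ is the entropy of the optimal action. Later work varies the information measure. Lattimore and Szepesv\'ari \cite{LS} use general convex potentials, and Arumugam and Van Roy \cite{AVR} recompute a learning target from each posterior. The idea of measuring information by the expected decrease of a concave function goes back to DeGroot \cite{DeGroot}. The knowledge gradient \cite{KG} is such a measure.

Converse results for the information ratio concern minimax regret. Lattimore and Gy\"orgy \cite{LG} and Lattimore \cite{Lat} relate the ratio to the minimax rate in adversarial partial monitoring. In stochastic problems, the decision-estimation coefficient \cite{FKQR,FGH} gives upper and lower bounds that are separated by the complexity of estimating the model. Xu \cite{Xu} develops finite-horizon Bellman programs whose bounds match under additional conditions. Kirschner et al.\ \cite{KLVS} give a frequentist IDS that is asymptotically optimal for linear bandits. None of these results compares a stationary policy with the optimal policy for each prior and each finite horizon.

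Such comparisons are known in special models. For independent arms, Guha and Munagala \cite{GM13} approximate the optimal reward, which does not imply an approximation of regret. Sellke and Valiant \cite{SV}, proving a conjecture of \cite{GM14}, show that Thompson sampling is $2$-competitive for the number of mistakes when arms are independent. Theorem \ref{thm:stat} shows that no stationary policy has a constant ratio for regret under general information structures. IDS has also been compared with the optimal policy in small discounted bandits \cite{HNC} and in high-dimensional isotropic Gaussian bandits \cite{SZB}.

The closest work in purpose is that of Qu, Namkoong and Zeevi \cite{QNZ}, who look for a stationary objective that is faithful to finite-horizon regret. Discounting fails because it causes incomplete learning \cite{Roth}. They instead minimize cumulative squared regret, which optimizes the constant in a $\sqrt T$ bound. As they note, this does not guarantee optimality of the regret itself. We determine how close to optimal a stationary policy can be.

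We borrow several standard devices. Doubling a cost budget is common in online algorithms \cite{CK}. The inequality in Fact \ref{fact:ids}(a) is due to Kirschner, Lattimore and Krause \cite{KLK}. The main obstacle in Theorem \ref{thm:stat} resembles the procrastination of time-inconsistent planners \cite{KO}. Our way around it uses a binary search over digit positions, an idea familiar from predecessor search \cite{Willard}.

\section{Problem formulation}

We use the model of \cite{RVR}. A \emph{problem} consists of a finite action set $\A$, standard Borel spaces $\Theta$ and $\mathcal Y$ of parameters and outcomes, an outcome distribution for each pair $(\theta,a)$, and a known reward function $R:\mathcal Y\to[0,1]$. In period $t$ the agent selects $A_t$ and observes an outcome drawn afresh from the distribution for $(\theta,A_t)$. Let $\ell(\theta,a)\ge0$ be the largest mean reward under $\theta$ minus the mean reward of $a$.

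A \emph{belief} is a probability distribution on $\Theta$. Given a prior $p=p_1$, let $p_t$ be the posterior at the start of period $t$. Define
\[
\Reg_T(p,\pi)=\E\sum_{t=1}^T\ell(\theta,A_t),\qquad V_T(p)=\min_\pi\Reg_T(p,\pi),
\]
where the minimum is over all history-dependent policies. A policy is \emph{stationary} if $A_t$ is drawn from $\pi(p_t)$ for a fixed measurable map $\pi$. The map may depend on the problem. The same map is used for every prior.

\paragraph{Further notation.}
Let $\Delta(p,a)=\int\ell(\theta,a)\,dp(\theta)$ and $\delta(p)=\min_a\Delta(p,a)$. An action that attains this minimum is \emph{greedy}. For a measurable function $F$ from beliefs to $[0,\infty)$, define the \emph{gain}
\[
g_F(p,a)=F(p)-\E[F(p_{t+1})\mid p_t=p,\ A_t=a].
\]
We extend $\Delta$ and $g_F$ linearly to action distributions, and we drop the argument $p$ when it is clear.

We call $F$ an \emph{uncertainty function} if $g_F\ge0$ everywhere. Then $F(p_t)$ is a supermartingale under every policy. Since the posterior averages to the prior, a measurable infimum of nonnegative linear functions of $p$ is an uncertainty function. The function $\delta$ is one example. Sums, positive multiples and minima of uncertainty functions are uncertainty functions, and
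\begin{equation}\label{eq:min}
F_1(p)\le F_2(p)\quad\Longrightarrow\quad g_{\min\{F_1,F_2\}}(p,a)\ge g_{F_1}(p,a).
\end{equation}

An \emph{information measure} is any measurable function $g(p,a)\ge0$. \emph{IDS with measure $g$} is the stationary policy
\[
\pi(p)\in\arg\min_{\nu}\ \frac{\Delta(p,\nu)^2}{g(p,\nu)},
\]
where $\nu$ ranges over action distributions. Some minimizer is supported on at most two actions \cite[Proposition 6]{RVR}. As in that paper, IDS uses such a minimizer. If $\delta(p)=0$ or $g(p,\cdot)\equiv0$, it selects a greedy action.

\section{Algorithm design principles}

\subsection{Motivation}

The original measure, mutual information about the optimal action $A^*$, is not competitive with the optimal policy. A familiar kind of example shows why.

\begin{example}[a key and a ciphertext]
Let $A^*$ and $Z$ be independent and uniform modulo $n$. Action $a\in\{1,\dots,n\}$ pays $\mathbf 1\{a=A^*\}$. Two further actions pay nothing. One reveals $Z$ and the other reveals $A^*+Z$. Then $V_T\le2$. Neither of the two is informative about $A^*$ by itself, so the original IDS never selects them. Its regret is $(n-1)/2$ for $T\ge n$.
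\end{example}

The key is useful because it lowers the regret that remains to be paid. This suggests measuring uncertainty by remaining regret. For a time scale $\tau\ge1$, let
\[
U^\tau(p)=\min_\pi\ \E\sum_{t\ge1}(1+1/\tau)^{-t}\ell(\theta,A_t).
\]

\begin{fact}\label{fact:value}
Each $U^\tau$ is an uncertainty function, and the following hold at every belief.
\begin{enumerate}
\item[(a)] $\min_a\{\Delta(a)-g_{U^\tau}(a)\}=U^\tau/\tau$. In particular, $g_{U^\tau}(a)\le\Delta(a)$ for every $a$.
\item[(b)] $U^\tau$ is nondecreasing in $\tau$, $U^\tau/\tau$ is nonincreasing in $\tau$, and $\delta/2\le U^\tau\le\tau\delta$.
\item[(c)] $U^\tau\le2V_T$ whenever $\tau\le T$.
\end{enumerate}
\end{fact}

\begin{proof}
The function $U^\tau$ is an infimum of linear functions. Its measurability and Bellman's equation are standard for bounded costs and finite action sets \cite{BS}, and (a) is a rearrangement of that equation.

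In (b), monotonicity of $U^\tau$ is immediate. The lower bound counts only the first period, and the upper bound repeats one greedy action forever. For $\tau'>\tau$, put $W=(\tau'/\tau)U^\tau$. The minimizing action in (a) satisfies $\Delta(a)+\E W(p_{t+1})\le(1+1/\tau')W(p_t)$. Iterating this inequality gives $U^{\tau'}\le W$.

For (c), restart the optimal $T$-period policy every $T$ periods, discarding earlier data. Each block has expected regret $V_T$, and $(1+1/\tau)^{-T}\le1/2$.
\end{proof}

No single $\tau$ serves all horizons. A policy with memory can resolve this by doubling. If $V_1(p)>0$, let $T_k$ be the largest horizon, possibly infinite, with $V_{T_k}(p)\le2^kV_1(p)$. Run the optimal policies for $T_0,T_1,\dots$ in turn, each from the original prior. The regret at any horizon $T$ is at most $4V_T(p)$. This policy remembers its budget and stays with a plan until the plan ends. A stationary policy can do neither.

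\subsection{Information-directed sampling across time scales}

We need two properties of IDS.

\begin{fact}\label{fact:ids}
Let $\pi$ be the IDS distribution at some belief, for any measure $g$.
\begin{enumerate}
\item[(a)] $\Delta(\pi)\le2\delta$.
\item[(b)] If $\delta>0$ and some action satisfies $g(a)\ge c\Delta(a)$ with $c>0$, then $g(\pi)\ge c\Delta(\pi)/4$.
\end{enumerate}
\end{fact}

\begin{proof}
We may assume that $\delta>0$ and $g\not\equiv0$. Write $D=\Delta(\pi)$. Using $\pi$ with probability $x$ and a greedy action otherwise gives a ratio of at most $(\delta+x(D-\delta))^2/(xg(\pi))$, with equality at $x=1$. The derivative at $x=1$ has the sign of $D-2\delta$, so optimality of $\pi$ gives (a).

For (b), use $a$ with probability $\delta/\Delta(a)$ and a greedy action otherwise. This has regret at most $2\delta$ and gain at least $c\delta$. Hence $D^2/g(\pi)\le4\delta/c\le4D/c$.
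\end{proof}

Fix a sequence of scales $1=\tau_0<\tau_1<\cdots$, and write $U_k=U^{\tau_k}$ and $g_k=g_{U_k}$. The \emph{scale of a belief} is
\[
s(p)=\min\{k: U_k(p)/\tau_k\le\delta(p)/2\},
\]
with $s(p)=\infty$ if there is no such $k$ or if $\delta(p)=0$. It is the first scale on which exploration can halve the regret per period. If $k\ge s(p)$, Fact \ref{fact:value} gives an action with
\begin{equation}\label{eq:witness}
g_k(a)\ge\Delta(a)-\delta/2\ge\Delta(a)/2.
\end{equation}
Let $\pi^k$ denote IDS with measure $g_k$. By Fact \ref{fact:ids},
\begin{equation}\label{eq:progress}
g_k(\pi^k)\ge\delta/8\qquad\text{whenever }k\ge s(p).
\end{equation}

Our first two policies are as follows.

\paragraph{Multiscale IDS.} Take $\tau_k=8^k$ and run IDS with measure $g_F$, where
\begin{equation}\label{eq:F}
F=\sum_{k\ge0}4^{-k}U_k.
\end{equation}
This function is concave. It is bounded because $V_T\le\sqrt{|\A|\log(|\A|)T/2}$ by \cite[Section 5]{RVR}.

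\paragraph{Block IDS.} Take $\tau_k=\sqrt{(k+1)!}$. For $j\ge1$, \emph{block $j$} consists of the indices from $(j-1)^2$ to $e_j=j^2-1$. If $s=s(p)$ lies in block $j$, use $\pi^\kappa$, where
\[
\kappa=\begin{cases}e_j&\text{if }U_{e_j}(p)\le jU_s(p),\\ s&\text{otherwise.}\end{cases}
\]
If $s=\infty$, act greedily. This is IDS with measure $g_{\kappa(p)}(p,a)$, taken to be zero when $s=\infty$. It addresses the whole block when doing so costs little more than addressing the current scale.

\subsection{Randomizing the information measure}\label{sec:mixed}

Our last policy takes $\tau_k=2^k$. In each period it draws an index $\kappa\ge s(p)$ and uses $\pi^\kappa$.

A natural attempt is to draw a regret budget and take the longest scale that the budget can pay for. This invites procrastination. As the agent learns, longer scales become affordable, and it may keep abandoning one plan for the next. We stabilize the choice by rounding the index to a multiple of a power of two.

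For integers $k,h\ge0$, let $\dn kh$ be the largest multiple of $2^h$ that is at most $k$. Let $\up kh=\dn kh+2^h$ be the smallest multiple \emph{strictly} greater than $k$. For $0\le s<k$, let $j(s,k)$ be the largest $h$ such that $(s,k]$ contains a multiple of $2^h$. Put
\[
\omega_i=\frac1{(i+1)(i+2)},\qquad b_i=2^{\lfloor i/2\rfloor}\qquad(i\ge0),
\]
so that $\omega$ is a probability distribution.

\paragraph{Mixed IDS.} If $s=s(p)=\infty$, act greedily. Otherwise let $m=m(s)\in\{1,2,4,\dots\}$ be the least power of two with $s<2^m$. Let $\mathrm{top}(x)$ be the largest $k<2^m$ with $U_k(p)\le x$. Draw $\kappa$ by one of the following five rules, each chosen with probability $1/5$, and use $\pi^\kappa$.
\begin{enumerate}
\item Set $\kappa=s$.
\item Set $\kappa=2^m$.
\item Set $\kappa=\up sh$, with $h$ uniform on $\{0,\dots,m-1\}$.
\item Draw $i\sim\omega$, then $v$ uniformly from $\{b_i,2b_i,\dots,m\}$. Put $k=\mathrm{top}(2^vU_s)$ and $f=\dn{j(s,k)}i$. Set $\kappa=\dn kf$.
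\item Draw $i\sim\omega$. Independently and uniformly, draw $h$ from the multiples of $2^i$ in $(0,m]$, $v$ from $\{0,\dots,2b_i\}$, and $c$ from $\{0,\dots,i\}$. Put
\[
k=\min\{\mathrm{top}(2^{-v}U_{\up sh}),\ \up sh-1\},\qquad f=\dn{j(s,k)}c.
\]
Choose $\kappa$ uniformly from the three candidates $\dn kf$, $\up sf$ and $\up s{f+2^c}$.
\end{enumerate}
In rules 4 and 5, set $\kappa=s$ if $2^i\ge m$, if $k$ is undefined, or if $k\le s$. In all cases $\kappa\ge s$. The law of $\kappa$ depends only on $p$, so the policy is stationary.

Rule 4 guesses the right budget on a coarse grid. This is enough when $U_k$ rises steeply just past the scale of the unknown horizon. When it does not, the value at a round index lies close to the right budget, and rule 5 guesses the budget from that value.

\section{Regret bounds}

\subsection{General bound}

For a stationary policy and a measurable set $S$ of beliefs, define
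\[
\Cost_p(S)=\E\sum_{t\ge1}\delta(p_t)\mathbf 1\{p_t\in S\},\qquad p_1=p.
\]
All of our upper bounds rest on the next proposition. Part (b) is the domination principle for Markov chains.

\begin{prop}\label{prop:general}
Let $\pi$ be stationary and let $G$ be an uncertainty function.
\begin{enumerate}
\item[(a)] If $w>0$ and $g_G(q,\pi(q))\ge w\delta(q)$ for all $q\in S$, then $\Cost_p(S)\le G(p)/w$ for all $p$.
\item[(b)] If $\Cost_q(S)\le G(q)$ for all $q\in S$, then $\Cost_p(S)\le G(p)$ for all $p$.
\item[(c)] If $\Delta(q,\pi(q))\le2\delta(q)$ for all $q$, then for every $K$,
\[
\Reg_T(p,\pi)\le2\,\Cost_p(\{s\le K\})+4TU_K(p)/\tau_K.
\]
\end{enumerate}
\end{prop}

\begin{proof}
The gains of $G$ are nonnegative, and their expected sum telescopes to at most $G(p)$. This gives (a).

For (b), let $\sigma$ be the first time with $p_\sigma\in S$. The Markov property and optional stopping give
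\[
\Cost_p(S)=\E[\Cost_{p_\sigma}(S)\mathbf 1\{\sigma<\infty\}]\le\E[G(p_\sigma)\mathbf 1\{\sigma<\infty\}]\le G(p).
\]

For (c), $s(p_t)>K$ implies $\delta(p_t)\le2U_K(p_t)/\tau_K$, and $\E U_K(p_t)\le U_K(p)$.
\end{proof}

By Fact \ref{fact:ids}(a), part (c) applies to all three of our policies.

\subsection{Regret in each period}

The first theorem shows that one fixed substitute for entropy serves all priors and all periods.

\begin{theorem}\label{thm:period}
In every problem, for every prior $p$ and every $t\ge1$, multiscale IDS satisfies
\[
\E[\ell(\theta,A_t)]\le C_0\,\frac{V_t(p)}t,\qquad C_0=2^{17}.
\]
\end{theorem}

The proof is in Appendix \ref{app:period}. We have not tried to optimize constants. Summing over $t$ gives the following.

\begin{cor}\label{cor:inherit}
Multiscale IDS has regret at most $C_0(1+\log T)V_T(p)$. If $V_t(p)\le Bt^\alpha$ for all $t\le T$, where $0<\alpha\le1$, then its regret is at most $C_0BT^\alpha/\alpha$.
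\end{cor}

Any Bayesian or worst-case guarantee, for any algorithm, is an upper bound on $V_t(p)$. The algorithm may even be tuned to $t$. Up to an absolute constant, multiscale IDS therefore satisfies each specialized bound in \cite[Section 5.2]{RVR}, and also the bound $\sqrt{|\A|T}$ of \cite{AB}. It attains the minimax order in any problem whose minimax regret grows as a power of $T$, whether or not that order is known.

\subsection{The price of information-directed sampling}

When $V_T$ grows slowly, Corollary \ref{cor:inherit} loses a factor of $\log T$. The next theorem identifies the best factor that any information measure can achieve.

\begin{theorem}\label{thm:ids}
There are absolute constants $c,C,T_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] In every problem, for every prior $p$ and every $T\ge16$, block IDS satisfies
\[
\Reg_T(p,\pi)\le C\sqrt{\frac{\log T}{\log\log T}}\;V_T(p).
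\]
\item[(b)] For every $T\ge T_0$ there is a problem with finite $\Theta$ and $\mathcal Y$ in which, for IDS with any information measure, some prior $p$ and some horizon $t\le T$ satisfy
\[
\Reg_t(p,\pi)>c\sqrt{\frac{\log T}{\log\log T}}\;V_t(p)+T^{0.99}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $K$ be the largest index with $\tau_K\le T$, and let $J$ be its block. Since $(K+1)!\le T^2$, we have $J=O(\sqrt{\log T/\log\log T})$. Also $T/\tau_K<\sqrt{K+2}\le2J$. Consider the uncertainty function
\[
G=\sum_{j<J}\Big(U_{e_j}+\sum_{k\in\text{block }j}\min\{U_k,U_{e_j}/j\}\Big)+\min\{U_{e_J},JU_K\}+\sum_{k=(J-1)^2}^KU_k.
\]
Block $j$ has $2j-1$ indices, so $G\le6JU_K$.

Suppose that $s\le K$ lies in block $j$. We claim that $g_G\ge g_\kappa$. By \eqref{eq:min}, it is enough to find a term of $G$ that is $U_\kappa$, or is a minimum attained by $U_\kappa$ at the current belief.
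\begin{itemize}
\item If $j<J$ and $\kappa=e_j$, use the term $U_{e_j}$.
\item If $j<J$ and $\kappa\ne e_j$, use $\min\{U_s,U_{e_j}/j\}$, since $U_s<U_{e_j}/j$.
\item If $j=J$ and $\kappa=e_J$, use $\min\{U_{e_J},JU_K\}$, since $U_{e_J}\le JU_s\le JU_K$.
\item If $j=J$ and $\kappa\ne e_J$, use the term $U_s$ in the last sum.
\end{itemize}
Now \eqref{eq:progress} and Proposition \ref{prop:general}(a) give $\Cost_p(\{s\le K\})\le48JU_K(p)$. By Proposition \ref{prop:general}(c) and Fact \ref{fact:value}(c), the regret is at most $104JU_K(p)\le208JV_T(p)$.
\end{proof}

Part (b) is proved in Appendix \ref{app:lower} using the following family of problems.

\begin{example}[a ladder of passwords]\label{ex:ladder}
Fix integers $n,Q,\beta\ge2$ and finitely many pairs of positive integers $(c_i,d_i)$. The parameter is a string $\theta\in\{1,\dots,Q\}^n$. Each action names a string $x$ of length at most $n$, which is \emph{correct} if it is a prefix of $\theta$. The outcome always reports the reward and whether $x$ is correct. There are two kinds of action.
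\begin{itemize}
\item A \emph{claim} of $x$ pays $1$ if $x=\theta$, pays $1-\beta^{-|x|}$ if $x$ is a shorter correct string, and otherwise pays $0$.
\item \emph{Probe $i$} at $x$ pays $0$. If $x$ is correct, the probe succeeds with probability $1/c_i$. A success reveals the $d_i$ symbols after $x$, or all that remain if there are fewer.
\end{itemize}
\end{example}

Each new symbol divides the regret per period by $\beta$. Short horizons call for cheap probes, and long horizons call for expensive probes that reveal many symbols. The same conflict recurs on every rung of the ladder. IDS needs one of its two actions for exploitation, so it can use only one probe at a time.

\subsection{The price of stationarity}

A general stationary policy can divide its effort among many probes. This helps a great deal, but it does not give a constant ratio.

\begin{theorem}\label{thm:stat}
There are absolute constants $c,C,T_0>0$ such that the following hold.
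\begin{enumerate}
\item[(a)] In every problem, for every prior $p$ and every $T\ge16$, mixed IDS satisfies
\[
\Reg_T(p,\pi)\le C\,(\log\log T)\,V_T(p).
\]
\item[(b)] For every $T\ge T_0$ there is a problem with finite $\Theta$ and $\mathcal Y$ in which, for every stationary policy, some prior $p$ and some horizon $t\le T$ satisfy
\[
\Reg_t(p,\pi)>c\,(\log\log T)\,V_t(p)+T^{0.99}.
\]
\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{app:stat} and \ref{app:lower}. The double logarithm has a simple source. Up to horizon $T$, the regret per period can usefully be halved about $\log T$ times. A plan may deliver one halving, or four, or sixteen, and so on, which gives about $\log\log T$ essentially different sizes of plan. A policy that must be competitive from every posterior has to keep investing in all of them. Part (a) shows that no problem presents a worse obstacle than this one.

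\section{Computational methods}\label{sec:comp}

The upper bounds do not require exact value functions. Call an uncertainty function $W$ a \emph{$\tau$-certificate} if, at every belief,
\[
\min_a\{\Delta(a)-g_W(a)\}\le W/\tau.
\]
Given $\sigma_j$-certificates $W_j$, with $\sigma_j\ge1$ for $j=1,\dots,n$, define
\[
\widetilde U^\tau=\min\Big\{\tau\delta,\ \min_j\max\{1,\tau/\sigma_j\}W_j\Big\}.
\]

\begin{prop}\label{prop:cert}
Build the three policies from $\widetilde U^\tau$ in place of $U^\tau$. For multiscale IDS, use the measure $\sum_k4^{-k}\min\{g_k(a),\Delta(a)\}$. Then Theorems \ref{thm:period}, \ref{thm:ids}(a) and \ref{thm:stat}(a) hold with $\widetilde U^t(p)$ in place of $V_t(p)$.
\end{prop}

\begin{proof}
Each function in the minimum is a $\tau$-certificate. By \eqref{eq:min}, so is $\widetilde U^\tau$. The monotonicity properties and the upper bound in Fact \ref{fact:value}(b) hold by inspection. The lower bound holds because some action has $\Delta(a)\le g_{\widetilde U^\tau}(a)+\widetilde U^\tau/\tau\le2\widetilde U^\tau$. Hence \eqref{eq:witness} and \eqref{eq:progress} remain valid, and monotonicity replaces Fact \ref{fact:value}(c).

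The only other property used is $g_k\le\Delta$, in the derivation of \eqref{eq:near} below. The truncated gains satisfy this inequality and also the bound $\Delta(a)/2$ in \eqref{eq:witness}. So \eqref{eq:near} holds for the truncated gains, and therefore for the full gains.
\end{proof}

\begin{example}[finite-state controllers]
Let $\Theta$ and $\mathcal Y$ be finite. Consider a controller with finitely many states, each of which specifies an action and, for each outcome, a next state \cite{Hansen}. Let $\alpha_z(\theta)$ be its discounted regret at scale $\tau$ from state $z$. These numbers solve a linear system. The function $W(p)=\min_z\sum_\theta p(\theta)\alpha_z(\theta)$ is a $\tau$-certificate, as the action of the minimizing state shows.
\end{example}

Thus any library of controllers, designed for different priors and horizons, can be merged into one stationary policy that competes with all of them. The scale $s$ is either infinite or at most the first index with $\tau_s\ge\max_j\sigma_j$. Block IDS and mixed IDS inspect only indices up to $O(s^2+1)$. Each decision therefore takes a number of arithmetic operations that is polynomial in the sizes of the problem and the library and in $\log\max_j\sigma_j$.

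\section{Conclusion}

We have determined the cost of two restrictions on which information-directed sampling is built. Stationarity costs a factor of order $\log\log T$, and the two-action ratio rule costs a factor of order $\sqrt{\log T/\log\log T}$. Neither factor depends on the size of the problem. When a version of IDS loses more than this, the loss can be removed by changing its information measure.

Some questions remain open. Block IDS selects its uncertainty function according to the current belief. For IDS with one fixed uncertainty function, our results place the best cumulative ratio between $\sqrt{\log T/\log\log T}$ and $\log T$, and we do not know its order. Our constants are far too large to guide practice. It would also be useful to find explicit certificates that are close to optimal in widely used models.

\section{Extensions}

\subsection{Unobserved losses}

We used observed rewards only to show that the sum \eqref{eq:F} is finite. The series $\sum_k4^{-k}g_k$ converges regardless, since $g_k\le\Delta$. With that series as the measure for multiscale IDS, all of the upper bounds hold for an arbitrary bounded measurable loss $\ell\ge0$, observed or not. This includes stochastic partial monitoring and the count of suboptimal actions.

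\subsection{Time preference}

Suppose that regret in period $t$ has weight $w_t$, where $w_1\ge\dots\ge w_T\ge w_{T+1}=0$. The weighted regret of a policy is $\sum_{t\le T}(w_t-w_{t+1})\Reg_t$, and no policy can do better than $\sum_{t\le T}(w_t-w_{t+1})V_t$. Mixed IDS is therefore within a factor $O(\log\log T)$ of optimal for all such weights at once. For $t<16$ this uses the trivial bound $\Reg_t\le2t\delta\le32V_t$.

\subsection{Policies with memory}

The proof of Theorem \ref{thm:stat}(b) uses stationarity only to apply the assumed guarantee after each history, with the posterior in the role of the prior. The lower bound therefore holds for any policy, with any amount of memory, that must remain competitive from every history onward. So $\Theta(\log\log T)$ is also the price of time consistency.

\appendix

\section{Proof of Theorem \ref{thm:period}}\label{app:period}

Here $\tau_k=8^k$ and $g_F=\sum_k4^{-k}g_k$.

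\paragraph{Long scales cannot account for the gain.}
Consider a belief with $s<\infty$, and write $D=\Delta(\pi)$. By \eqref{eq:witness}, some action has $g_F(a)\ge4^{-s}\Delta(a)/2$. Fact \ref{fact:ids}(b) gives $g_F(\pi)\ge4^{-s}D/8$. Since $g_k(\pi)\le D$, the indices $k\ge s+2$ contribute at most $4^{-s}D/12$. Hence
\begin{equation}\label{eq:near}
\sum_{k\le s+1}4^{s-k}g_k(\pi)\ge D/24\ge\delta/24.
\end{equation}

\paragraph{The cost of one scale.}
For $n\ge0$, define the uncertainty function
\[
G_n=\sum_{k<n}\min\{4^{n-k}U_k,\ 16\cdot2^{k-n}U_n\}+U_n+\tfrac14U_{n+1}.
\]
Since $U_{n+1}\le8U_n$, we have $G_n\le19U_n$. Suppose that $s=n$ and $k<n$. By the definition of $s$ and the bound $U_k\le8^k\delta$,
\[
U_n\ge U_{n-1}>8^{n-1}\delta/2\ge8^{n-k}U_k/16.
\]
So each minimum in $G_n$ is attained by its first argument. By \eqref{eq:min} and \eqref{eq:near}, $g_{G_n}(\pi)\ge\delta/24$ on $\{s=n\}$. Proposition \ref{prop:general}(a) yields, for every belief $q$,
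\begin{equation}\label{eq:onescale}
\Cost_q(\{s=n\})\le456\,U_n(q).
\end{equation}

\paragraph{Induction over time.}
Fix the prior $p$. Let $x_t=\E\delta(p_t)$, which is nonincreasing, and let $y_j=8^jx_{8^j}$. We claim that $y_j\le8^4U_j(p)$. For $j=0$ this follows from $\delta\le2U_0$.

Consider the $7\cdot8^j$ periods $t$ with $8^j\le t<8^{j+1}$. The sum of $x_t$ over these periods is at least $\frac78y_{j+1}$. Periods with $s(p_t)>j$ have $\delta(p_t)\le2U_j(p_t)/8^j$, so they contribute at most $14U_j(p)$. For $n\le j$, apply \eqref{eq:onescale} at $q=p_{8^j}$. Periods with $s(p_t)=n$ contribute at most
\[
456\,\E U_n(p_{8^j})\le456\min\{8^{n-j}y_j,\ U_j(p)\},
\]
because $U_n\le8^n\delta$ and $U_n\le U_j$. By the induction hypothesis,
\[
\tfrac78y_{j+1}\le\Big(14+456\sum_{i\ge0}\min\{8^{4-i},1\}\Big)U_j(p)=\Big(14+456\cdot\tfrac{36}7\Big)U_j(p).
\]
Thus $y_{j+1}\le2700\,U_j(p)\le8^4U_{j+1}(p)$, which proves the claim.

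Finally, let $8^j\le t<8^{j+1}$. Facts \ref{fact:ids}(a) and \ref{fact:value}(c) give
\[
\E\ell(\theta,A_t)\le2x_t\le2\cdot8^4U_j(p)/8^j\le2^{17}V_t(p)/t.\qquad\qed
\]

\section{Proof of Theorem \ref{thm:stat}(a)}\label{app:stat}

Here $\tau_k=2^k$. Let $K=\lfloor\log_2T\rfloor\ge4$ and $m=m(K)=2^r$. Since $K\ge2^{m/2}$, we have $m\le2\log_2\log_2T$.

For a set $S$ of beliefs, let $\|S\|$ be the least $\rho$ such that $\Cost_p(S)\le\rho U_K(p)$ for all $p$. This quantity is monotone and subadditive in $S$. By Proposition \ref{prop:general}(b), \emph{it is enough to check the inequality for $p\in S$}. By Proposition \ref{prop:general}(c) and Fact \ref{fact:value}(c), the theorem follows once we show that
\begin{equation}\label{eq:goal}
\|\{s\le K\}\|=O(m).
\end{equation}

\subsection*{Preliminaries}

If mixed IDS draws $\kappa=k$ with probability at least $w$ at some belief, then $g_k(\pi)\ge w\delta/8$ there, by \eqref{eq:progress}. If this holds throughout $S$, Proposition \ref{prop:general}(a) gives
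\begin{equation}\label{eq:charge}
\Cost_p(S)\le8U_k(p)/w.
\end{equation}

Returns to lower scales are cheap. Suppose that $n=s(p)\le K$. Rule 1 and \eqref{eq:charge} give
\begin{equation}\label{eq:return}
\Cost_p(\{s<n\})\le40\sum_{k<n}U_k(p)\le160\,U_K(p).
\end{equation}
For the last step, the sum is empty if $n=0$. Otherwise it is at most $2^n\delta(p)\le4U_{n-1}(p)$.

Let
\[
B=\{p:\ s<K,\ m(s)=m,\ U_K\le2^mU_s\}.
\]
The rest of $\{s\le K\}$ is covered by three sets.
\begin{itemize}
\item The set $\{s=K\}$ has norm at most $40$, by rule 1.
\item The set $\{s\le K,\ m(s)<m\}$ has norm at most $40r$, by rule 2. Indeed, $m(s)$ takes at most $r$ values on this set, and each has $2^{m(s)}\le K$.
\item The set $\{s<K,\ U_K>2^mU_s\}$ has norm at most $40$. To see this, use rule 1, \eqref{eq:min} and Proposition \ref{prop:general}(a) with $G=\sum_{k<K}\min\{U_k,2^{-m}U_K\}\le U_K$.
\end{itemize}
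It remains to show that $\|B\|=O(m)$.

Write $L_h=\dn Kh$ and $R_h=\up Kh$, so that $L_h\le K<R_h$. For $s<K$,
\begin{equation}\label{eq:digits}
j(s,K)\ge h\iff s<L_h,\qquad\qquad j(s,K)<h\implies\up sh=R_h.
\end{equation}
The function $j(s,k)$ is nondecreasing in $k$. If $h=j(s,k)$, then $(s,k]$ contains exactly one multiple of $2^h$, namely $\up sh=\dn kh$.

A \emph{dyadic interval} is a set of integers of the form $[u2^i,(u+1)2^i)\subseteq[0,m)$. For $i\ge1$, we write $I^-$ and $I^+$ for the lower and upper halves of such an interval $I$. Put
\[
B_I=\{p\in B:\ j(s,K)\in I\}.
\]
Since $K<2^m$, we have $B=B_{[0,m)}$.

\subsection*{Beliefs at which the budget is easy to guess}

\begin{lemma}\label{lem:anchor}
Let $I=[h-2^i,h)$ be a dyadic interval with $i<r$, and let
\[
A=\{p\in B_I:\ U_{R_h}\le2^{2b_i}U_K\}.
\]
Then
\[
\|A\|\le\eta_i\,m,\qquad\text{where}\quad\eta_i=\frac{600(i+1)^2(2b_i+1)}{\omega_i2^i}.
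\]
\end{lemma}

\begin{proof}
Let $p\in A$. By \eqref{eq:digits}, $s\ge L_h$ and $\up sh=R_h$. Since $U_K\ge\delta/2>0$, there is a unique $v\in\{0,\dots,2b_i\}$ with $U_K\le2^{-v}U_{R_h}<2U_K$. With these values of $i$, $h$ and $v$, rule 5 computes an index $k=k(p)$ such that
\[
K\le k<R_h,\qquad U_k\le2U_K.
\]
Put $j'(p)=j(s,k)$. We have $j(s,K)\le j'<h$, so $j'\in I$. For each $c\in\{0,\dots,i\}$, each of the three resulting candidates is selected with probability at least
\[
w=\frac{\omega_i2^i}{15m(2b_i+1)(i+1)}\le\frac1{15}.
\]

For an integer $f\ge0$, call $p\in A$ \emph{$f$-good} if one of these candidates equals $L_f$, or if one equals $R_f$ and $R_f\le k$. Consider
\[
G=U_{L_f}+\min\{U_{R_f},2U_K\}\le3U_K.
\]
If $R_f\le k$, the minimum is attained by $U_{R_f}$. So $g_G(\pi)\ge w\delta/8$ at every $f$-good belief, and the $f$-good beliefs have norm at most $24/w$.

For a dyadic interval $J\subseteq I$, let $A_J=\{p\in A:j'(p)\in J\}$. We show by induction that
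\[
\|A_J\|\le40(c+1)/w\qquad\text{when }|J|=2^c.
\]

Let $J=\{f\}$, and take $c=0$ in rule 5. The candidate $\up sf=\dn kf$ is the only multiple of $2^f$ in $(s,k]$. Since $s<K\le k$, it equals $L_f$ or $R_f$. Every belief in $A_J$ is therefore $f$-good.

Now let $|J|=2^{c+1}$, with $J^-=[f-2^c,f)$ and $J^+=[f,f+2^c)$. On $A_{J^+}$ we have $\dn{j'}c=f$, so $\dn kf$ and $\up sf$ are candidates. If $k<R_f$, the first equals $L_f$. If $k\ge R_f$ and $s\ge L_f$, the second equals $R_f$. So every belief in $A_{J^+}$ is $f$-good or belongs to
\[
D=\{p\in A_{J^+}:\ s<L_f,\ k\ge R_f\}.
\]
We bound $\|D\cup A_{J^-}\|$ by checking starting beliefs in that set.
\begin{itemize}
\item Let $p\in A_{J^-}$. Then $j(s,K)\le j'<f$, so $s(p)\ge L_f$. By \eqref{eq:return},
\[
\Cost_p(D)\le160\,U_K(p)\le(16/w)U_K(p).
\]
\item Let $p\in D$. Then $U_{R_f}(p)\le2U_K(p)$. Throughout $A_{J^-}$ we have $\dn{j'}c+2^c=f$, so the third candidate there is $\up sf=R_f$. By \eqref{eq:charge},
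\[
\Cost_p(A_{J^-})\le8U_{R_f}(p)/w\le(16/w)U_K(p).
\]
\end{itemize}
In each case the induction hypothesis bounds the cost of the other set. Hence
\[
\|A_J\|\le24/w+16/w+40(c+1)/w=40(c+2)/w.
\]
Taking $J=I$ proves the lemma.
\end{proof}

\subsection*{The main recursion}

Let $\rho_i$ be the maximum of $\|B_I\|$ over dyadic intervals of length $2^i$. On $B_{\{h\}}$, rule 3 selects $\up sh=L_h\le K$ with probability at least $1/(5m)$. So $\rho_0\le40m$.

Let $i<r$, and let $I$ have halves $I^-=[h-2^i,h)$ and $I^+=[h,h+2^i)$. Define
\[
P=\{p\in B_{I^+}:\ U_{R_h}>2^{b_i}U_K\}.
\]
For $p\in P$, let $v$ be the least positive multiple of $b_i$ with $2^vU_s\ge U_K$. Since $b_i$ divides $m$ and $U_K\le2^mU_s$, we have $v\le m$. Minimality of $v$ and the inequality $U_s\le U_K$ give
\[
U_K\le2^vU_s\le2^{b_i}U_K<U_{R_h}.
\]
With these values of $i$ and $v$, rule 4 computes an index $k\in[K,R_h)$. The interval $(K,k]$ contains no multiple of $2^h$, so $j(s,k)=j(s,K)\in I^+$. The rule therefore sets $f=h$ and $\kappa=L_h$. By \eqref{eq:charge},
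\[
\|P\|\le\frac{40m}{\omega_ib_i}.
\]

Now let $p\in B_I\setminus P$. There are two cases.

If $p\in B_{I^-}$, then $s(p)\ge L_h$, while $s<L_h$ throughout $B_{I^+}$. By \eqref{eq:return},
\[
\Cost_p(B_I)\le(\rho_i+160)U_K(p).
\]

Otherwise $U_{R_h}(p)\le2^{b_i}U_K(p)$. Let $A$ be the set of Lemma \ref{lem:anchor} for the interval $I^-$, and let $A'=B_{I^-}\setminus A$. For $q\in A'$,
\[
\Cost_q(A')\le\rho_iU_K(q)\le\rho_i2^{-2b_i}U_{R_h}(q).
\]
By Proposition \ref{prop:general}(b), the bound by $\rho_i2^{-2b_i}U_{R_h}$ holds at every belief. At $p$ it gives $\Cost_p(A')\le\rho_i2^{-b_i}U_K(p)$. Adding the costs of $B_{I^+}$, $A'$ and $A$, we obtain
\[
\Cost_p(B_I)\le(\rho_i+2^{-b_i}\rho_i+\eta_im)U_K(p).
\]

The two cases bound $\|B_I\setminus P\|$. Therefore
\[
\rho_{i+1}\le(1+2^{-b_i})\rho_i+\Big(\eta_i+\frac{40}{\omega_ib_i}\Big)m+160.
\]
The product $\prod_i(1+2^{-b_i})$ converges. The coefficient of $m$ is $O((i+1)^42^{-i/2})$, which is summable. Since $r\le m$, it follows that $\|B\|=\rho_r=O(m)$. This proves \eqref{eq:goal}.\qed

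\section{Proofs of Theorems \ref{thm:ids}(b) and \ref{thm:stat}(b)}\label{app:lower}

We use Example \ref{ex:ladder}. Let $\Lambda=\lceil T^{0.99}\rceil$. In each proof we suppose, for a contradiction, that a stationary policy satisfies
\begin{equation}\label{eq:assume}
\Reg_t(p,\pi)\le\gamma V_t(p)+\Lambda\qquad\text{for all $p$ and all $t\le T$.}
\end{equation}
The parameters will satisfy
\begin{equation}\label{eq:params}
\gamma\ge1,\qquad\beta\ge6\gamma,\qquad c_i\ge\Lambda,\qquad c_i\beta^n\le T\quad\text{for all }i.
\end{equation}
Put $H=2\beta c_1n^2$ and $Q=(2n+1)H$.

Run the policy from the prior under which the first symbol is known and the others are uniform. The \emph{known prefix} is the longest prefix of $\theta$ that has been given, confirmed or revealed. The \emph{level} is its length, which starts at $1$. An action is a \emph{guess} if its string is not a prefix of the known prefix. We stop the run when the level reaches $n$. Let $N$ be the expected total regret of the run, and let $N_i$ be the expected number of uses of probe $i$. Each probe has regret $1$, so $\sum_iN_i\le N$.

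\begin{lemma}\label{lem:epoch}
Assume \eqref{eq:assume} and \eqref{eq:params}. After any history with level $z<n$, the policy reaches a level of at least $y=\min\{n,z+d_i\}$ almost surely. Its expected regret until then is at most $6\gamma c_i$.
\end{lemma}

\begin{proof}
Let $t=c_i\beta^y\le T$. From any history with level in $[z,y)$, one can repeat probe $i$ at the known prefix until it succeeds, and then claim the known prefix. This shows that $V_t\le c_i+t\beta^{-y}=2c_i$ at the posterior. By \eqref{eq:assume}, the policy's expected regret over the next $t$ periods is at most $3\gamma c_i$.

If the level is still below $y$ after those periods, then each of them had $\ell(\theta,A)\ge\beta^{1-y}$, for a total of at least $\beta c_i$. By Markov's inequality, this has probability at most $3\gamma/\beta\le1/2$. Repeat the argument in rounds of $t$ periods. The expected number of rounds is at most $2$.
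\end{proof}

Guessing plays a negligible role. The posterior is always uniform on the strings consistent with the history. Each wrong guess excludes at most a fraction $1/Q$ of the extensions of the known prefix. So, while there have been at most $H$ wrong guesses, a guess is correct with probability at most
\begin{equation}\label{eq:guess}
\frac{1/Q}{1-H/Q}=\frac1{2nH}.
\end{equation}
Lemma \ref{lem:epoch} gives $N\le\beta c_1n$. Each wrong guess has regret $1$, so the probability of $H$ or more wrong guesses is at most $1/(2n)$. Let $\mathcal E$ be the event that the run contains fewer than $H$ guesses and that all of them are wrong. A union bound over the first $H$ guesses now gives
\begin{equation}\label{eq:good}
\mathbb P(\mathcal E)\ge1-1/n.
\end{equation}

\subsection*{Proof of Theorem \ref{thm:ids}(b)}

Let $M$ be the largest integer with $\Lambda M^{M^2+3}\le T$, so that $M=\Theta(\sqrt{\log T/\log\log T})$. Take
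\[
n=M^2+2,\qquad\beta=M,\qquad\gamma=M/7,\qquad(c_1,d_1)=(\Lambda,1),\qquad(c_2,d_2)=(\Lambda M,n).
\]
For large $T$, the conditions \eqref{eq:params} hold. Suppose that IDS with some measure satisfies \eqref{eq:assume}.

Consider a history with level below $n$ and fewer than $H$ guesses. Claiming the known prefix has regret at most $1/M$. By Fact \ref{fact:ids}(a), $\Delta(\pi)\le2/M<1/2$. Suppose that IDS gives positive probability to probe 2 at a string that is not a guess. That action has regret $1$, so the other action in the support has expected regret below $1/2$. It is therefore not a probe and, by \eqref{eq:guess}, not a guess. It must be a claim whose outcome is already known.

The posterior, and with it the action distribution, then stays fixed until probe 2 succeeds. The expected regret before the level rises is at least $c_2>6\gamma c_1$. This contradicts Lemma \ref{lem:epoch} with $i=1$.

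It follows that, on $\mathcal E$, the level rises only through successes of probe 1, and there are at least $n-1$ of these. Each use succeeds with probability at most $1/c_1$. By \eqref{eq:good},
\[
N\ge N_1\ge c_1(1-1/n)(n-1)\ge\Lambda M^2.
\]
But Lemma \ref{lem:epoch} with $i=2$ gives $N\le6\gamma c_2=\frac67\Lambda M^2$. So \eqref{eq:assume} fails.\qed

\subsection*{Proof of Theorem \ref{thm:stat}(b)}

Let $m=\lfloor\frac13\log_2\log_2T\rfloor$, and take
\[
n=4^{m+1}+2,\qquad\beta=m,\qquad\gamma=m/25,\qquad(c_i,d_i)=(\Lambda2^i,4^i)\quad(i=1,\dots,m).
\]
Since $n=O((\log T)^{2/3})$, we have $2^m\beta^n=T^{o(1)}$. So \eqref{eq:params} holds for large $T$. Suppose that a stationary policy satisfies \eqref{eq:assume}.

The level rises through correct guesses and through successful probes. If both occur in one period, we count them as two rises. By \eqref{eq:good}, the expected total rise from correct guesses is at most $1$. Probe $k$ has at most $N_k/c_k$ successes in expectation, and each raises the level by at most $d_k$. Hence
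\[
n-1\le1+\sum_kN_kd_k/c_k\le1+2^mN/\Lambda,
\]
which gives
\begin{equation}\label{eq:Nlarge}
N\ge4\Lambda2^m.
\end{equation}

Fix $i$ and divide the run into epochs. An epoch ends once the level has risen by at least $d_i$ since it began, or has reached $n$. Let $E_i$ be the expected number of epochs. Lemma \ref{lem:epoch} gives $N\le6\gamma c_iE_i$. In each epoch but the last, the sum of $\min\{1,u/d_i\}$ over its rises $u$ is at least $1$. Allowing one for the last epoch and one for correct guesses,
\[
E_i\le2+\sum_k\frac{N_k}{c_k}\min\{1,d_k/d_i\}.
\]
Since $(c_i/c_k)\min\{1,d_k/d_i\}=2^{-|k-i|}$, we obtain
\[
\frac N{6\gamma}\le2c_i+\sum_k2^{-|k-i|}N_k.
\]
Summing over $i=1,\dots,m$ and using \eqref{eq:Nlarge},
\[
\frac{mN}{6\gamma}\le4\Lambda2^m+3N\le4N.
\]
As $0<N<\infty$, this gives $\gamma\ge m/24$, a contradiction.\qed

\end{document}
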